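# When Stochastic Dominance Inefficiency Measures Coincide in Large Markets

Claude

*Autonomous unpublished manuscript*

Kuosmanen (2004) measured portfolio inefficiency under first-order stochastic dominance by a mixed integer program, and under second-order dominance by its linear relaxation. He conjectured that the two hardly differ for well-diversified portfolios. This paper proves asymptotic forms of that conjecture and shows where it fails. We study $T\to\infty$ observations of returns that are linear in $O(T)$ independent shocks with bounded sixth moments, under convex portfolio constraints that bound means and variances. Suppose that the market is large enough for overfitting to persist, and that the evaluated portfolio is less dispersed than its alternatives and is empirically inefficient by a margin. Then the two measures coincide in the limit, and two linear programs nearly solve the integer program. Among large beta-neutral markets, coincidence always holds if and only if the evaluated return has a log-concave density. In normal markets with bounded information ratios, the first *three* orders coincide whenever a portfolio with the highest sample mean is at least as volatile as the evaluated one. For $N$ independent and identically distributed assets, unrestricted short sales, and $N/T\to\alpha\in(0,1/2)$, we compute the common limit of the three measures for the equally weighted portfolio and show that the fourth-order measure is strictly larger.

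*Key words*: stochastic dominance; portfolio efficiency; diversification; high-dimensional asymptotics; log-concavity

## 1. Introduction

Stochastic dominance (SD) criteria trade generality against tractability. First-order dominance (FSD) assumes only that investors prefer more to less, but the return vectors that dominate a given portfolio form a nonconvex set. Second-order dominance (SSD) adds risk aversion and makes this set convex. Third-order dominance (TSD) adds prudence. An analyst would like to know how much of a measured inefficiency is due to these added assumptions.

Kuosmanen (2004) made the question operational. He measured inefficiency by the largest gain in mean return over all diversified portfolios that dominate the evaluated one. In his application, with 48 industries and windows of 60 months, the FSD and SSD measures were identical in all 36 windows. His footnote 18 conjectures that risk aversion has little or no effect on the evaluation of well-diversified portfolios, although it can matter for high-risk ones. He also asked how the numbers of assets $N$ and observations $T$ jointly affect the measures, and how FSD compares with the higher orders.

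These questions are hardest when $N$ is comparable to $T$, as in that application. The empirical distribution of an optimized portfolio then need not resemble its true distribution. Moreover, FSD imposes $T$ inequalities between order statistics, including the most extreme ones, and all must hold exactly.

This paper gives asymptotic answers. The key observation is that overfitting acts like a budget for moving the true quantile function of a portfolio in mean square. If that portfolio is more dispersed than the evaluated one, the best way to spend the budget under an SSD constraint happens to satisfy FSD. A large market also has enough freedom to correct the extreme states at negligible cost. For the independent-shock markets of §2, we obtain the following results.

1. In a large market, if the evaluated portfolio is less dispersed than its alternatives and is empirically inefficient by a margin, the difference between the FSD and SSD measures vanishes (Theorem 2). Two linear programs then give a nearly optimal portfolio that dominates exactly by FSD (Corollary 1).
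2. Coincidence in all large beta-neutral markets characterizes log-concave distributions (Theorem 3). Thus diversification alone does not suffice.
3. In normal markets with bounded information ratios, the FSD, SSD, and TSD measures coincide in the limit under a variance condition. This covers long-only portfolios that are no more volatile than any single asset (Theorem 4).
4. For independent and identically distributed (i.i.d.) assets with short sales and $N/T\to\alpha\in(0,1/2)$, the first three measures of the equally weighted portfolio have an explicit common limit, which does not depend on the shape of the return distribution. The coincidence stops at the fourth order (Theorem 5).

Three lines of research are closest to ours. First, SSD is known to convexify FSD (Dentcheva and Ruszczyński 2004), and the relaxation is used in algorithms (Noyan et al. 2006, Luedtke 2008). Dybvig (1988) showed that risk aversion adds nothing to cost efficiency in complete markets with equally likely states. We know of no earlier proof that the relaxation is asymptotically exact in large incomplete markets. Higher-order constraints are treated computationally by Post and Kopa (2017) and Lakshmanan et al. (2025).

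Second, proportional growth of $N$ and $T$ has been studied for mean-variance portfolios (El Karoui 2010) and for particular risk measures. The critical ratio $1/2$ in Theorem 5 is familiar from Kondor et al. (2007).

Third, our tools come from high-dimensional probability. Montanari and Zhou (2022) determined the Wasserstein radius of the one-dimensional projections of a Gaussian point cloud, and Lemma 1(b) extends their outer bound. We use the Gaussian min-max theorem (Gordon 1988, Thrampoulidis et al. 2014) and a Lindeberg replacement in the manner of Chatterjee (2006) and Oymak and Tropp (2018). Lemma 3 is related to the projections in convex order of Alfonsi et al. (2020).

Section 2 introduces the model, and §3 describes the market set in large samples. Section 4 gives the coincidence theorems, §5 their computational consequence, and §6 the explicit limit. Section 7 concludes. All proofs are in Appendix 1.

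## 2. Preliminaries

We identify a distribution with its quantile function. Let $Q$ be the set of nondecreasing functions in $L^2(0,1)$, with norm $\|\cdot\|$. Thus $\|q-p\|$ is the quadratic Wasserstein distance. Integrals are over $(0,1)$ unless stated otherwise.

For $y\in\mathbb R^T$, let $q[y]$ be its empirical quantile function, $\bar y$ its mean, and $\|y\|_T=\|q[y]\|$ its root mean square. We also write $q[X]$ for the quantile function of a random variable $X$. The Euclidean norm is $|\cdot|$.

**Definition 1.** We write $q\succeq_1p$ if $q\ge p$. For $k\ge2$, we write $q\succeq_kp$ if
$$\int(\tau-q)_+^{k-1}\le\int(\tau-p)_+^{k-1}\quad\text{for all }\tau\in\mathbb R .$$
Vectors are compared through their empirical quantile functions.

Each order implies the next. SSD is equivalent to $\int_0^x(q-p)\ge0$ for all $x\in(0,1]$. For vectors, $y\succeq_1x$ means that $y\ge Px$ for a permutation matrix $P$, and $y\succeq_2x$ means that $y\ge Wx$ for a doubly stochastic matrix $W$ (Kuosmanen 2004, Theorems 2 and 3).

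For each $T$ there is a market in which the asset returns in state $t$ are $\mu+B\xi_t$. The vectors $\xi_1,\dots,\xi_T\in\mathbb R^n$ are i.i.d. Their coordinates, called *shocks*, are independent with mean 0 and variance 1, and may have different distributions. Let $\Xi$ be the matrix with rows $\xi_t'$. The feasible weights form a compact convex set $\Lambda$ containing the evaluated portfolio $\lambda_0$. All these objects may depend on $T$.

Portfolio $\lambda$ has mean $m_\lambda=\mu'\lambda$, loadings $v_\lambda=B'\lambda$, true quantile function $z_\lambda$, and observed return profile $y_\lambda=m_\lambda\mathbf 1+\Xi v_\lambda$. We abbreviate $y_{\lambda_0}$ and $v_{\lambda_0}$ to $y_0$ and $v_0$.

**Definition 2.** The inefficiency measures of order $k$ are $\theta_k=\theta_k(0)$ and $\phi_k$, where
$$\theta_k(\eta)=\sup\{\bar y_\lambda-\bar y_0:\lambda\in\Lambda,\ y_\lambda\succeq_ky_0+\eta\},$$
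$$\phi_k=\sup\{\eta:y_\lambda\succeq_ky_0+\eta\text{ for some }\lambda\in\Lambda\}.$$

Here $\theta_1$, $\theta_2$, and $\phi_1$ are Kuosmanen's $\theta_1$, $\theta_2^n$, and $\phi_1$. Both $\theta_k$ and $\phi_k$ increase with $k$, and $0\le\phi_k\le\theta_k$ for $k=1,2$. We call $\phi_2$ the *margin* of inefficiency.

**Assumption 1 (Regularity).** For a constant $M$, we have $n\le MT$, $\mathbb E\xi_{ti}^6\le M$, and $|m_\lambda|,|v_\lambda|\le M$ for all $\lambda\in\Lambda$. The distribution of the evaluated return converges weakly to one with quantile function $q_0$.

**Assumption 2 (Large market).** For a standard normal vector $h\in\mathbb R^n$,
$$\liminf_{T\to\infty}T^{-1/2}\,\mathbb E\max_{\lambda\in\Lambda}h'v_\lambda>0 .$$

With normal shocks, this says that the largest excess of a sample mean over its true value does not vanish. It holds if the feasible loadings contain a ball of fixed radius whose dimension is proportional to $T$, as when short sales are limited only by a tracking-error budget. It fails for long-only portfolios of $O(T)$ assets with bounded variances.

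We say that $z$ is *more dispersed* than $p$ if $z-p$ is nondecreasing. This relation is preserved under weak limits.

**Assumption 3 (Diversification).** Every weak limit point of true distributions of feasible portfolios is more dispersed than $q_0$.

We use the following theorem of Lewis and Thompson (1981) and Droste and Wefelmeyer (1985); see Shaked and Shanthikumar (2007, Theorem 3.B.7).

**Dispersion theorem.** *A nondegenerate random variable $f$ has a log-concave density if and only if $f+X$ is more dispersed than $f$ for every $X$ independent of $f$.*

## 3. The Market Set in Large Samples

We place all samples on one probability space. To prove convergence in probability, it suffices to show that each subsequence has a further subsequence along which convergence is almost sure. We use this principle throughout.

Under Assumption 1, the $z_\lambda$ have uniformly bounded sixth moments, so they lie in a compact subset of $Q$. Fix a countable base of open balls $U$ for this subset. Pass to a subsequence along which all the limits
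$$\omega(U)=\lim_TT^{-1/2}\,\mathbb E\sup\{h'v_\lambda:z_\lambda\in U\}$$
exist, with $\sup\varnothing=-\infty$. Define
$$\rho(z)=\inf_{U\ni z}\omega(U),\qquad\mathcal Z=\{z:\rho(z)\ge0\},$$
$$\mathcal A=\{q\in Q:\|q-z\|\le\rho(z)\text{ for some }z\in\mathcal Z\}.$$
The set $\mathcal Z$ consists of the limit points of true distributions, and $\rho(z)$ is the overfitting budget available near $z$.

We call $(z,q)$ a *limit pair* of a sequence of portfolios $\lambda_T$ if, along some subsequence, $z_{\lambda_T}\to z$ in $L^2$ and $q[y_{\lambda_T}]\to q$ in $L^1$ and almost everywhere. The portfolios may depend on the data. By Helly's theorem, limit pairs exist whenever $\|y_{\lambda_T}\|_T$ is bounded.

**Lemma 1.** *Under Assumption 1, the subsequence can be chosen so that the following hold almost surely.*

*(a) The quantity $\max_\lambda\|y_\lambda\|_T$ is eventually bounded by a constant, and $q[y_0]\to q_0$ in $L^3$.*

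*(b) Every limit pair $(z,q)$ satisfies $z\in\mathcal Z$ and $\|q-z\|\le\rho(z)$.*

*(c) For each $q\in\mathcal A$ there are portfolios $\lambda_T$ such that the negative parts of $q[y_{\lambda_T}]$ are uniformly square integrable and every limit pair $(z',q')$ satisfies $q'\succeq_2q$.*

Proof. See Appendix 1.

Lemma 1 does not control individual states. The next lemma does.

**Lemma 2.** *Under Assumptions 1 and 2, there are constants $c,L>0$ such that the following holds with probability tending to one. For every $e\in\mathbb R^T$ with $\|e\|_T\le c$, some $\lambda\in\Lambda$ satisfies $y_\lambda\ge e-L$ in all states.*

Proof. See Appendix 1.

Whenever Assumption 2 holds along our subsequence, we thin it so that this event eventually occurs almost surely. Now define the deterministic values
$$\vartheta_k(\eta)=\sup\Big\{\int(q-q_0):q\in\mathcal A,\ q\succeq_kq_0+\eta\Big\},$$
$$\phi^*=\sup\{\eta:q\succeq_2q_0+\eta\text{ for some }q\in\mathcal A\}.$$

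**Theorem 1.** *Under Assumption 1, almost surely along the chosen subsequence, $\limsup\theta_k\le\vartheta_k(0)$ for $k=1,2,3$. If Assumption 2 also holds along it, then $\phi_2\to\phi^*$, and $\theta_2(\eta)\to\vartheta_2(\eta)$ for every $\eta<\phi^*$.*

Proof. See Appendix 1.

## 4. Coincidence of the Measures

### 4.1. First and Second Order

The following lemma solves the limiting SSD problem around a more dispersed portfolio. Its solution dominates by FSD.

**Lemma 3.** *Let $z\in Q$ be more dispersed than $p\in Q$. Suppose that the problem*
$$\max\Big\{\int q:q\in Q,\ \|q-z\|\le r,\ q\succeq_2p\Big\}$$
*is feasible. Then its unique solution is $q^*=\max(p,z+c)$, where $c\ge0$ is chosen so that $\|q^*-z\|=r$. If $z=m+\sigma p$ with $\sigma>1$, the same is true with $\succeq_3$ in place of $\succeq_2$.*

Proof. See Appendix 1.

**Theorem 2.** *Under Assumptions 1–3,*
$$\phi_2-\phi_1\to0\quad\text{and}\quad\min\{\phi_2,\ \theta_2-\theta_1\}\to0\quad\text{in probability.}$$
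*In particular, $\theta_2-\theta_1\to0$ in probability if $\Pr(\phi_2\ge\varepsilon)\to1$ for some $\varepsilon>0$.*

Proof. See Appendix 1.

Beyond the moment bound and Assumption 3, the shocks are unrestricted. They may be skewed or discrete, and portfolios may take large positions in individual shocks.

### 4.2. The Role of Log-Concavity

Call a sequence of markets *beta-neutral around $f$* if the evaluated return is a variable $f$ with a fixed distribution, and every feasible return equals $f$ plus a variable independent of $f$. This describes a manager who holds a well-diversified index and takes active positions with no exposure to it. The evaluated portfolio then has the smallest variance available.

**Theorem 3.** *Let $f$ be nondegenerate with a finite sixth moment.*

*(a) If $f$ has a log-concave density, the conclusions of Theorem 2 hold in every sequence of markets that is beta-neutral around $f$ and satisfies Assumptions 1 and 2.*

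*(b) Otherwise, there are such a sequence and an $\varepsilon>0$ for which $\Pr(\phi_2\ge\theta_1+\varepsilon)\to1$. Both conclusions of Theorem 2 then fail.*

Proof. See Appendix 1.

Thus the conjecture holds in these markets for normal, logistic, Laplace, and uniform index returns. It can fail for Student returns, however many degrees of freedom they have beyond six.

### 4.3. Normal Markets and the Third Order

With normal shocks we can dispense with Assumptions 2 and 3 and with the margin. Betas are then arbitrary, and $N$ may be fixed or growing.

**Theorem 4.** *Let Assumption 1 hold with normal shocks, and normalize the evaluated return to mean 0 and variance 1. Suppose that information ratios are bounded, in the sense that $m_\lambda\le M|v_\lambda-v_0|$ for all $\lambda\in\Lambda$.*

*(a) Then $\theta_3-\theta_2\to0$ in probability.*

*(b) Suppose also that, with probability tending to one, some maximizer of $\bar y_\lambda$ over $\Lambda$ has true variance at least 1. Then $\theta_3-\theta_1\to0$ in probability.*

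Proof. See Appendix 1.

The condition in (b) holds if every extreme point of $\Lambda$ has variance at least 1. For long-only portfolios, this says that the evaluated portfolio is no more volatile than any single asset.

The condition cannot be dropped. Let the only alternative asset be risk-free with return 1, and forbid short sales. Then $\theta_2\to1$, whereas Theorem 1 gives $\theta_1\to0$. This is the high-risk exception that Kuosmanen anticipated.

## 5. Computational Aspects

Kuosmanen's program for $\theta_1$ searches over all permutation matrices. Under the conditions of Theorem 2, one permutation is enough. Fix $\eta>0$ and proceed as follows.

1. Find a portfolio $\lambda$ attaining $\theta_2(\eta)$.
2. Let $P$ arrange the entries of $y_0$ in the same order as those of $y_\lambda$, and compute
$$\hat\theta(\eta)=\max\{\bar y_{\lambda'}-\bar y_0:\lambda'\in\Lambda,\ y_{\lambda'}\ge Py_0\}.$$

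Both steps are linear programs if $\Lambda$ is a polytope, and convex programs in general. The second step is an order-preserving heuristic of the kind used by Luedtke (2008). What is new is the guarantee.

**Corollary 1.** *Let Assumptions 1–3 hold, let $\Pr(\phi_2\ge\varepsilon)\to1$, and let $0<\eta<\varepsilon$. With probability tending to one both programs are feasible, and*
$$(1-\eta/\varepsilon)\,\theta_2-o_p(1)\le\hat\theta(\eta)\le\theta_1\le\theta_2 .$$

Proof. See Appendix 1.

## 6. Application: Spurious Inefficiency of Equal Weights

If assets are i.i.d., the equally weighted portfolio is optimal for every risk averter (Samuelson 1967). Any measured inefficiency is then sampling error. This is the null hypothesis used by Post (2003). Let $\Phi$ be the standard normal distribution function.

**Theorem 5.** *Let returns be i.i.d. across assets and states, with a fixed distribution that has variance $\sigma^2>0$ and a finite sixth moment. Allow all weights that sum to one, evaluate the equally weighted portfolio, and let $N/T\to\alpha\in(0,1/2)$. Let $\kappa>0$ solve*
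$$(1+\kappa^2)\Phi(\kappa)+\kappa\Phi'(\kappa)=1-\alpha .$$
*Then*
$$\frac{\theta_k}{\sigma/\sqrt N}\to\frac\alpha\kappa\quad\text{in probability, for }k=1,2,3 .$$
*In contrast, there is an $\varepsilon>0$ such that $\theta_4/(\sigma/\sqrt N)\ge\alpha/\kappa+\varepsilon$ with probability tending to one.*

Proof. See Appendix 1.

Table 1 evaluates the limit. It is about $2.1\alpha$ for small $\alpha$, and it diverges as $\alpha\uparrow1/2$. A fixed critical tolerance below this value rejects the efficient portfolio with probability tending to one, at each of the first three orders. A fixed tolerance above it rejects with probability tending to zero.

**Table 1.** Limiting Spurious Inefficiency, in Standard Deviations of the Evaluated Portfolio

| $\alpha$ | 0.01 | 0.05 | 0.10 | 0.20 | 0.30 | 0.40 |
|---|---|---|---|---|---|---|
| $\kappa$ | 0.463 | 0.433 | 0.394 | 0.311 | 0.219 | 0.117 |
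| $\alpha/\kappa$ | 0.022 | 0.115 | 0.254 | 0.644 | 1.37 | 3.43 |

## 7. Concluding Remarks

The agreement between FSD and SSD measures has a structural cause. Around a more dispersed portfolio, the best use of overfitting is to lift the lower quantiles exactly to those of the evaluated portfolio. In normal markets the lift is the marginal utility of a mean-semivariance investor. That utility is admissible at the third order but not at the fourth, which explains where the coincidence ends.

The results have limits. They are asymptotic and do not assert the exact equality that Kuosmanen observed at $T=60$. They assume independent shocks. For long-only portfolios of $O(T)$ assets with bounded variances, we prove coincidence only under normality. Rates of convergence and markets with common stochastic volatility remain open.

## Appendix 1. Proofs of Mathematical Theorems

We write "w.h.p." for "with probability tending to one," and $C$ for constants that do not depend on $T$. For a function $u$, put $\bar u(y)=T^{-1}\sum_tu(y_t)$. For $q\in Q$, let $q^{(T)}\in\mathbb R^T$ list the averages of $q$ over the intervals $((t-1)/T,t/T)$.

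Standard moment and concentration inequalities are used as in Boucheron et al. (2013). We also use three results.

**(F1)** (Latała 2005.) A matrix $X$ with independent centered entries satisfies
$$\mathbb E\|X\|_{op}\le C\Big[\max_t\Big(\sum_i\mathbb EX_{ti}^2\Big)^{1/2}+\max_i\Big(\sum_t\mathbb EX_{ti}^2\Big)^{1/2}+\Big(\sum_{t,i}\mathbb EX_{ti}^4\Big)^{1/4}\Big].$$

**(F2)** (Fournier and Guillin 2015.) The $L^3$ distance between the empirical and true quantile functions of an i.i.d. sample tends to zero in probability, uniformly over distributions with a given sixth-moment bound.

**(F3)** (Thrampoulidis et al. 2014, Theorem II.1 and inequality (21).) Let $G,g,h$ have independent standard normal entries. Let $(v,y)$ and $w$ range over compact sets, and let $\psi$ be continuous. Put
$$V^*=\max_{v,y}\min_w[w'Gv+\psi(v,y,w)],$$
$$A^*=\max_{v,y}\min_w\big[|v|g'w+|w|h'v+\psi(v,y,w)\big].$$
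Then $\Pr(V^*>x)\le2\Pr(A^*\ge x)$. If the sets are convex and $\psi$ is concave in $(v,y)$ and convex in $w$, then also $\Pr(V^*<x)\le2\Pr(A^*\le x)$. (To accommodate $y$, apply the cited theorem to the variable $(v,\epsilon y)$ and let $\epsilon\downarrow0$.)

Finally, by Gaussian concentration, $\sup\{h'v_\lambda/\sqrt T:z_\lambda\in U\}\to\omega(U)$ almost surely for every basic ball $U$. Shrinking $U$ gives, for $z\in\mathcal Z$,
$$z_{\lambda_T}\to z\ \text{ implies }\ \limsup h'v_{\lambda_T}/\sqrt T\le\rho(z),\tag{A1}$$
and some such sequence has $h'v_{\lambda_T}/\sqrt T\to\rho(z)$.

### Proof of Lemma 1

By (F1), $\mathbb E\|\Xi\|_{op}\le C\sqrt T$. Let $\xi_{ti}^*$ be independent copies of the entries. Differentiating at the leading singular vectors in the Efron–Stein inequality gives
$$\operatorname{Var}\|\Xi\|_{op}\le\mathbb E\max_{t,i}(\xi_{ti}-\xi_{ti}^*)^2\le C(nT)^{1/3}=o(T).\tag{A2}$$
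Hence $\|\Xi\|_{op}\le C\sqrt T$ w.h.p. Together with (F2), this proves (a).

*Step 1: Cells.* Put $\ell=\lceil T^{3/4}\rceil$ and $\delta=M/\sqrt\ell$. At most $\ell$ coordinates of any $v_\lambda$ exceed $\delta$ in absolute value.

Choose a set $S$ of at most $\ell$ shocks, and a point $(\hat m,\hat v)$ in a $1/T$-net of the possible values of $(m_\lambda,v_{\lambda,S})$. The corresponding *cell* consists of the $\lambda\in\Lambda$ for which $(m_\lambda,v_{\lambda,S})$ is within $1/T$ of this point and $|v_{\lambda i}|\le\delta$ for all $i\notin S$. The cells are compact and convex, they cover $\Lambda$, and their number is at most $\exp(C\ell\log T)=e^{o(T)}$.

In a cell, let $\tilde v$ and $\tilde\Xi$ be the parts of $v_\lambda$ and $\Xi$ outside $S$, and put $a=\hat m\mathbf 1+\Xi_S\hat v$. W.h.p., $\|y_\lambda-a-\tilde\Xi\tilde v\|_T\le C/T$ simultaneously for all cells and their members.

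Let $u\in C^3$ have bounded second and third derivatives, and be either compactly supported or concave and nondecreasing. For a nonempty compact subset $\Gamma$ of a cell, define
$$V(X)=\max_{\lambda\in\Gamma}\bar u(a+X\tilde v).$$
The estimates in Steps 2 and 3 do not depend on the cell or on $\Gamma$.

*Step 2: Replacement by normal shocks.* We claim that
$$\mathbb E\,\Theta(V(\tilde\Xi))-\mathbb E\,\Theta(V(G))\to0\tag{A3}$$
for every bounded $\Theta$ with three bounded derivatives.

Take an $\epsilon$-net of the vectors $\tilde v$ in $\Gamma$, with at most $(3M/\epsilon)^n$ points. Put
$$F(X)=\frac1{\beta T}\log\sum_{\tilde v\in\text{net}}\exp\big(\beta T\,\bar u(a+X\tilde v)\big).$$
Then
$$|F-V|\le C\epsilon\big(1+\|a\|_T+\|X\|_{op}/\sqrt T\big)^2+M\beta^{-1}\log(3M/\epsilon).$$
It therefore suffices to prove (A3) for $F$, with $\epsilon$ and $\beta$ fixed.

Let $y=a+X\tilde v$, and let $\langle\cdot\rangle$ be the average over the net with weights proportional to the summands. Differentiation and Hölder's inequality give
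$$\Big|\frac{\partial^3\Theta(F)}{\partial X_{ti}^3}\Big|\le\frac{C\delta^3}T\big\langle1+|u'(y_t)|^3\big\rangle .$$
The last average is bounded if $u$ has compact support.

In the concave case, let $\langle\cdot\rangle_t$ be the average with state $t$ omitted from the weights. These weights are independent of state $t$. Since $(u')^3$ is nonincreasing and $e^{\beta u}$ is nondecreasing, Chebyshev's association inequality gives
$$\langle u'(y_t)^3\rangle\le\langle u'(y_t)^3\rangle_t\le C\langle1+|y_t|^3\rangle_t .$$
With the entry $X_{ti}$ set to zero, the right side has bounded expectation by Rosenthal's inequality.

Now replace the entries of $\tilde\Xi$ by normal ones, one at a time. The Taylor terms of order at most two cancel. Each remainder has expectation at most
$$C\delta^3T^{-1}\,\mathbb E\,|X_{ti}|^3(1+|X_{ti}|^3)\le C\delta^3/T .$$
The total is at most $Cn\delta^3=O(T^{-1/8})$. This proves (A3).

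*Step 3: The auxiliary problem.* Choose $K$ larger than $\sup_{q\in\mathcal A}\|q\|$ and such that $\|a+G\tilde v\|_T\le K$ throughout the cell w.h.p. Let $L$ be a Lipschitz constant of $\bar u$ on the ball $\|y\|_T\le K$. If $u$ has compact support, take a global one. W.h.p.,
$$V(G)=\max_{\lambda\in\Gamma,\ \|y\|_T\le K}\ \min_{\|w\|_T\le L}\Big[\bar u(y)+T^{-1}w'(a+G\tilde v-y)\Big].$$
Apply (F3) conditionally on $a$. Writing $b_\lambda=a+|\tilde v|g$ and minimizing over $w$, we obtain
$$A^*=\max_{\lambda\in\Gamma,\ \|y\|_T\le K}\Big[\bar u(y)-L\big(\|b_\lambda-y\|_T-h'\tilde v/\sqrt T\big)_+\Big].\tag{A4}$$

Uniformly over $\lambda$ in the cell,
$$\|q[b_\lambda]-z_\lambda\|=o_p(1),\qquad h'\tilde v=h'v_\lambda+o_p(\sqrt T).\tag{A5}$$
For the first statement, apply (F2) to $a+sg$ on a finite grid of $s\in[0,M]$, and use Lipschitz continuity in $s$. Since $\delta\to0$, Lyapunov's theorem and the moment bound show that $\tilde v'\xi_t$ is uniformly close to $N(0,|\tilde v|^2)$ in Wasserstein distance. The second statement holds because $|h_S|=O_p(\sqrt\ell)$.

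*Step 4: Proof of (b).* Let $U$ be a basic ball with center $z_U$ and $\omega(U)\ge0$. Let $r$ exceed $\omega(U)$ plus the radius of $U$. Take $u\in C_c^\infty$, and put
$$J=\sup\Big\{\int u(p):p\in Q,\ \|p-z_U\|\le r\Big\}.$$
Let $\Gamma$ be the closure of the part of a cell on which $z_\lambda\in U$.

Given $(\lambda,y)$ in (A4), move from $b_\lambda$ toward $y$ by the distance $(h'\tilde v/\sqrt T)_+$, stopping at $y$ if it is reached. Call the resulting point $y'$. The bracket in (A4) is at most $\bar u(y')$. By (A5) and Gaussian concentration, w.h.p. $\|q[y']-z_U\|\le r$ for all $(\lambda,y)$. So $A^*\le J$ w.h.p., and (F3) and (A3) give $V(\tilde\Xi)\le J+o_p(1)$.

The variable $V(\tilde\Xi)$ is bounded, and changing one state changes it by at most $C/T$. By the bounded differences inequality,
$$\Pr\big(V(\tilde\Xi)>J+\epsilon\big)\le\exp(-\epsilon^2T/C)$$
for large $T$. A union bound over the cells gives
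$$\sup\{\bar u(y_\lambda):z_\lambda\in U\}\le J+o_p(1).$$

Thin the subsequence so that this holds almost surely for all basic $U$, all rational $r$, and a countable family of $u$ that is dense in $C_0(\mathbb R)$. A limit pair $(z,q)$ has $z\in\mathcal Z$ by definition of $\omega$. If $z\in U$, it satisfies $\int u(q)\le J$ for all $u\in C_0(\mathbb R)$. A Wasserstein ball is a convex and weakly compact set of probability measures, so the separation theorem gives $\|q-z_U\|\le r$. Shrinking $U$ proves (b).

*Step 5: Proof of (c).* Let $u$ be concave and nondecreasing as in Step 1. Let $\|q-z\|\le\rho(z)$, and take a basic ball $U\ni z$ of diameter at most $\epsilon$.

There are $e^{o(T)}$ cells. By Gaussian concentration, some cell $\Gamma$ therefore satisfies
$$\mathbb E\sup\{h'v_\lambda:\lambda\in\Gamma,\ z_\lambda\in U\}\ge\sqrt T\big(\rho(z)-o(1)\big).$$
In (A4), choose $\lambda\in\Gamma$ with $z_\lambda\in U$ and $h'\tilde v/\sqrt T\ge\rho(z)-o_p(1)$. Let $y$ be $q^{(T)}$, arranged in the order of $b_\lambda$. Jensen's inequality gives $\bar u(y)\ge\int u(q)$ and
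$$\|b_\lambda-y\|_T\le\|q[b_\lambda]-q\|\le\rho(z)+\epsilon+o_p(1).$$
The whole cell is convex, so the second part of (F3) applies. Using (A3) and letting $\epsilon\downarrow0$, we obtain
$$\max_{\lambda\in\Lambda}\bar u(y_\lambda)\ge\sup_{q\in\mathcal A}\int u(q)-o_p(1).\tag{A6}$$

Enumerate as $u_1,u_2,\dots$ the convolutions of $-(\tau-x)_+$ and $-(\tau-x)_+^2$, for rational $\tau$, with smooth symmetric densities supported on $[-1/i,1/i]$, one for each $i\ge1$. Thin the subsequence so that (A6) holds almost surely for all their finite nonnegative rational combinations.

For $q\in\mathcal A$ and a finite set of indices $j$, the minimax theorem gives
$$\max_\lambda\min_j\Big[\bar u_j(y_\lambda)-\int u_j(q)\Big]=\min_\pi\max_\lambda\sum_j\pi_j\Big[\bar u_j(y_\lambda)-\int u_j(q)\Big],$$
where $\pi$ ranges over a simplex. By (a), the inner maximum on the right is uniformly Lipschitz in $\pi$. So the lower limit of both sides is nonnegative.

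A diagonal choice gives $\lambda_T$ with $\liminf\bar u_j(y_{\lambda_T})\ge\int u_j(q)$ for every $j$. The first family of utilities shows that every limit pair has $q'\succeq_2q$. The second gives
$$\limsup\|(\tau-y_{\lambda_T})_+\|_T\le\|(\tau+1-q)_+\|,$$
and the right side tends to zero as $\tau\to-\infty$. This is the required uniform square integrability. □

### Proof of Lemma 2

By separation, it suffices to show that w.h.p.
$$\max_\lambda w'y_\lambda+L\sum_tw_t\ge c\sqrt T\quad\text{for all }w\ge0\text{ with }|w|=1.\tag{A7}$$
The function $H(x)=\max_\lambda x'v_\lambda$ is convex, positively homogeneous, and $M$-Lipschitz. Let $h^*$ be $h$ with its coordinates larger than $A_0$ in absolute value set to zero. By Assumption 2, for large $A_0$ we have $\mathbb EH(h^*)\ge c_0\sqrt T$ with $c_0>0$.

For a unit vector $w$, the coordinates $X_i$ of $\Xi'w$ are independent and centered, with variance 1 and bounded fourth moments. By Hölder's inequality, $\mathbb E(X_i)_+=\mathbb E(X_i)_-\ge c_1>0$. Thus, for $0\le x\le c_1$, both $\mathbb E(X_i-x)_+$ and $\mathbb E(-x-X_i)_+$ are at least $c_1-x$. It follows that $X_i$ is larger in convex order than every centered variable bounded by $c_1$. Replacing coordinates one at a time,
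$$\mathbb EH(\Xi'w)\ge(c_1/A_0)\,\mathbb EH(h^*)\ge5c\sqrt T,\qquad c=c_0c_1/(5A_0).$$

Truncate the entries of $\Xi$ at a constant level and recenter them, obtaining $\Xi^b$. By (F1) and the argument for (A2), the level can be chosen so that $M\|\Xi-\Xi^b\|_{op}\le c\sqrt T$, both in expectation and w.h.p. Talagrand's inequality for convex Lipschitz functions of bounded independent variables then gives
$$\Pr\big(H((\Xi^b)'w)<3c\sqrt T\big)\le Ce^{-T/C}.$$

Consider the unit vectors $w\ge0$ with $\sum_tw_t\le\epsilon^2\sqrt T$. Deleting the entries below $T^{-1/2}$ moves such a vector by at most $\epsilon$ and leaves at most $\epsilon^2T$ nonzero entries. This set therefore has a $4\epsilon$-net of size at most $\exp(C\epsilon^2\log(1/\epsilon)T)$.

Choose $\epsilon$ so small that a union bound over the net applies and $4\epsilon M\|\Xi^b\|_{op}\le c\sqrt T$ w.h.p. Then w.h.p. $H(\Xi'w)\ge c\sqrt T$ on the whole set. This gives (A7) on that set for $L\ge M$.

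For the remaining $w$, we have $w'y_0\ge-C\sqrt T$ and $\sum_tw_t>\epsilon^2\sqrt T$. So (A7) holds once $L$ is large enough. □

The next lemma collects the consequences we need. It holds almost surely along the chosen subsequence.

**Lemma A.** *Let Assumptions 1 and 2 hold. Let $\eta>0$, and let $x_T\in\mathbb R^T$ have uniformly square integrable $q[x_T]$.*

*(a) If $\|(x_T+\eta-y_{\lambda_T})_+\|_T\to0$, then there are $\lambda_T'$ with $y_{\lambda'_T}\ge x_T$ eventually and $\|y_{\lambda_T'}-y_{\lambda_T}\|_T\to0$.*

*(b) If $q[x_T]\to p$ in $L^2$, $q\in\mathcal A$, and $q\succeq_2p+\eta$, then there are $\lambda_T$ with $y_{\lambda_T}\succeq_2x_T$ eventually and $\liminf\bar y_{\lambda_T}\ge\int q$.*

Proof. (a) Write $x=x_T$ and $y=y_{\lambda_T}$. For $\gamma\in(0,1)$, put $e=\gamma^{-1}(x+\gamma L-(1-\gamma)y)_+$. Then
$$0\le e\le\big(x+L-(1-\gamma)\eta/\gamma\big)_++\gamma^{-1}(x+\eta-y)_+ .$$
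For any sufficiently small fixed $\gamma$, it follows that $\|e\|_T\le c$ eventually. Lemma 2 supplies $y_\lambda\ge e-L$, and then $(1-\gamma)y+\gamma y_\lambda\ge x$. Let $\gamma\to0$ slowly and use Lemma 1(a).

(b) Take $\lambda_T$ from Lemma 1(c), so that $\liminf\bar y_{\lambda_T}\ge\int q$. Along a subsequence with limit pair $(z',q')$, uniform integrability gives $\|(q'-q[y_{\lambda_T}])_+\|\to0$. Since $q'\succeq_2p+\eta$, we have $q'^{(T)}\ge Wp^{(T)}+\eta$ for a doubly stochastic $W$.

Absorbing permutations into $W$, we get
$$\min_W\|(Wx_T+\eta-y_{\lambda_T})_+\|_T\to0 .$$
Every subsequence has a limit pair, so this holds along the whole sequence. The vectors $Wx_T$ are uniformly square integrable by Jensen's inequality, and $Wx_T\succeq_2x_T$. Apply (a) to them. □

### Proof of Theorem 1

Suppose $y_{\lambda_T}\succeq_ky_0+\eta$ with $k\le3$. By Lemma 1(a), (b) and Fatou's lemma, every limit pair has $q\in\mathcal A$ and $q\succeq_kq_0+\eta$. Sample means converge along the corresponding subsequence. Thus $\limsup\theta_k(\eta)\le\vartheta_k(\eta)$ and $\limsup\phi_2\le\phi^*$.

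For $\eta<\eta'<\phi^*$, apply Lemma A(b) with $x_T=y_0+\eta$. It gives $\phi_2\ge\eta$ eventually, and $\liminf\theta_2(\eta)\ge\vartheta_2(\eta')$. Hence $\phi_2\to\phi^*$.

The functions $\theta_2(\cdot)$ are concave and uniformly bounded on $(-\infty,\phi_2]$. They are therefore eventually uniformly Lipschitz on compact subsets of $(-\infty,\phi^*)$. So
$$\liminf\theta_2(\eta)\ge\liminf\theta_2(\eta-\epsilon)-C\epsilon\ge\vartheta_2(\eta)-C\epsilon .$$
Let $\epsilon\downarrow0$. □

### Proof of Lemma 3

For $c\ge0$, put $q_c=\max(p,z+c)$ and $w=(p-z-c)_+$, so that $q_c-z=c+w$. Every feasible $q$ satisfies
$$\int w\,(q-p)\ge0.\tag{A8}$$
For SSD this holds because $w$ is nonnegative and nonincreasing. In the TSD case, $w=(\sigma-1)(\tau-p)_+$ for some $\tau$, and convexity gives
$$0\ge\int\big[(\tau-q)_+^2-(\tau-p)_+^2\big]\ge-2\int(\tau-p)_+(q-p).$$

Since $q_c=p$ wherever $w>0$, expanding the square and using (A8) gives
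$$\|q-z\|^2\ge\|q_c-z\|^2+2c\int(q-q_c)+\|q-q_c\|^2.\tag{A9}$$
At $c=0$ this shows that $\|q_c-z\|\le r$. By continuity, some $c\ge0$ has $\|q_c-z\|=r$. For this $c$, the function $q_c$ is feasible, and (A9) forces $q=q_c$ for every feasible $q$ with $\int q\ge\int q_c$. □

### Proofs of Theorem 2 and Corollary 1

If $\phi^*=0$, then $0\le\phi_1\le\phi_2\to0$ and there is nothing to prove. Otherwise, fix $0<\eta<\phi^*$, and let $\lambda_T$ attain $\theta_2(\eta)$.

By Theorem 1, any limit pair $(z,q)$ has $\int(q-q_0)=\vartheta_2(\eta)$. So $q$ solves the problem of Lemma 3 with $p=q_0+\eta$ and $r=\rho(z)$. Assumption 3 makes that lemma applicable, and hence $q\ge q_0+\eta$.

Because $y_{\lambda_T}\succeq_3y_0+\eta$, the negative parts of $q[y_{\lambda_T}]$ are uniformly square integrable. With $P$ as in §5, we conclude that
$$\|(Py_0+\eta-y_{\lambda_T})_+\|_T=\|(q[y_0]+\eta-q[y_{\lambda_T}])_+\|\to0 .$$

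For each $\eta'\in[0,\eta)$, Lemma A(a) now gives portfolios with $y_{\lambda_T'}\ge Py_0+\eta'$ and a vanishing loss of mean. Therefore $\liminf\phi_1\ge\eta'$, and
$$\theta_1\ge\hat\theta(\eta)\ge\theta_2(\eta)-o(1).$$
Concavity gives $\theta_2(\eta)\ge(1-\eta/\phi_2)\theta_2$, which proves the corollary. Letting $\eta'\uparrow\phi^*$ for the measures $\phi_k$, and $\eta\downarrow0$ for the measures $\theta_k$, proves the theorem. □

### Proof of Theorem 3

Part (a) follows from the dispersion theorem and Theorem 2.

For (b), the dispersion theorem and truncation give a centered $X$, independent of $f$ and bounded by some $b$, such that $f+X$ is not more dispersed than $f$. For $\gamma\in[0,1]$, put $\delta_\gamma=q_0-q[f+\gamma X]$. Then $\int\delta_\gamma=0$ and $|\delta_\gamma-\delta_{\gamma'}|\le b|\gamma-\gamma'|$. The function $\delta_1$ is not nonincreasing.

*The market.* Take $a>b$ large and $s>0$ small, and put $R=(a^2+2b^2)^{1/2}$. Let the assets be $f$, $f+X-a$, and $f+g_i$ for $i\le n'$. Here the $g_i$ are further independent standard normal shocks, and $n'/T\to(R-s)^2/s^2$. Allow the portfolios with returns
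$$f+\gamma(X-a)+\sum_iw_ig_i,\qquad0\le\gamma\le1,\quad|w|\le\gamma s .$$
Assumptions 1 and 2 hold.

The mean and variance of a portfolio determine $\gamma$ and $|w|$. By (A1), the corresponding $z$ has $\rho(z)=|w|(R-s)/s$. It lies within $|w|$ of $q_0-\delta_\gamma-\gamma a$. Thus every $q\in\mathcal A$ is within $\gamma R$ of $q_0-\delta_\gamma-\gamma a$ for some $\gamma$. Also, $\mathcal A$ contains every $q\in Q$ within $R-2s$ of $q_0-\delta_1-a$.

*The FSD measure.* Let $q=q_0+d\in\mathcal A$ with $d\ge0$. If $\gamma=0$, then $d=0$. Otherwise, expand $\|d+\delta_\gamma+\gamma a\|^2\le\gamma^2R^2$ and use $\delta_\gamma\ge-\gamma b$. This gives
$$2(a-b)\int d\le2\gamma b^2-\|\delta_\gamma\|^2/\gamma\le2b^2-\|\delta_1\|^2 .$$
The last step uses $\|\delta_1\|^2-\|\delta_\gamma\|^2\le2b^2(1-\gamma)$. By Theorem 1,
$$\limsup\theta_1\le\frac{2b^2-\|\delta_1\|^2}{2(a-b)} .$$

*The SSD margin.* Let $\delta^*$ be the $L^2$ projection of $\delta_1$ onto the nonincreasing functions. It is the derivative of the least concave majorant of $x\mapsto\int_0^x\delta_1$. We have $\int\delta^*=0$ and $\|\delta^*\|<\|\delta_1\|$.

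Put $p=q_0-\delta_1+\delta^*$. The primitive of $p$ is at least the convex primitive of $q_0$, so it has a supporting line wherever the two agree. Near any other point, $\delta^*$ is constant, so $p$ equals $q[f+X]$ plus a constant there. The primitive of $p$ thus has a local supporting line everywhere and is convex. Hence $p\in Q$ and $p\succeq_2q_0$.

For $c=((R-2s)^2-\|\delta^*\|^2)^{1/2}-a$, we have $p+c\in\mathcal A$. So $\lim\phi_2\ge c$. Letting first $s\downarrow0$ and then $a\to\infty$, we find
$$2ac\to2b^2-\|\delta^*\|^2>2b^2-\|\delta_1\|^2 .$$
Suitable fixed $a$ and $s$ therefore give the asserted gap. □

### Proof of Theorem 4

Let $j=2$ in case (a) and $j=1$ in case (b). Take $h=T^{-1/2}\sum_t\xi_t$, so that $\bar y_\lambda=m_\lambda+h'v_\lambda/\sqrt T$. Almost surely, $|h|=O(\sqrt T)$ and $h'v_0=o(\sqrt T)$. Here $q_0=\Phi^{-1}$, and each $z\in\mathcal Z$ has the form $m+\sigma q_0$.

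*Step 1: A mean-variance bound.* Let $\theta^*=\max\{\bar y_\lambda-\bar y_0:|v_\lambda|\le1\}$. We show that $\theta_j\ge\theta^*-o_p(1)$.

Choose a maximizer as a measurable function of $h$. In case (b), move it toward a portfolio with the highest sample mean until $|v_\lambda|=1$. This is possible w.h.p. and does not lower the sample mean.

The centered data are independent of $h$. Hence $y_\lambda-\bar y_\lambda$ can be written as $|v_\lambda|(g-\bar g)$ with $g$ standard normal. Normal order statistics satisfy
$$\max_t\big|g_{(t)}-\Phi^{-1}(t/(T+1))\big|=o_p(1).$$
In the middle range this is the Glivenko–Cantelli theorem. In the tails, the ratios of uniform order statistics to their means are bounded above and below in probability, uniformly in $t$ (Shorack and Wellner 1986, Chapter 10), and $\Phi^{-1}(Cx)-\Phi^{-1}(x)\to0$ as $x\downarrow0$.

The same estimate applies to $y_0$. So $\bar y_\lambda+g-\bar g\succeq_1y_0$ as soon as $\bar y_\lambda-\bar y_0$ exceeds an $o_p(1)$ quantity. Shrinking $g-\bar g$ preserves SSD, and $\theta_j\ge0$ always. The bound follows. We thin the subsequence so that it holds almost surely.

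*Step 2: Less volatile portfolios.* If $z=m+\sigma q_0\in\mathcal Z$ with $\sigma\le1$, then
$$\liminf\theta_j\ge m+\rho(z)\ge\int q\quad\text{whenever }\|q-z\|\le\rho(z).\tag{A10}$$
To see this, assume $m+\rho(z)>0$ and take $\lambda_T$ attaining (A1). Write $v=v_{\lambda_T}$. Since $\bar y_{\lambda_T}-\bar y_0\le C|v-v_0|$, the distance $|v-v_0|$ stays away from zero. For fixed $\gamma\in(0,1)$, we then have eventually
$$|(1-\gamma)v+\gamma v_0|^2=(1-\gamma)|v|^2+\gamma-\gamma(1-\gamma)|v-v_0|^2<1 .$$
Thus $\liminf\theta^*\ge(1-\gamma)(m+\rho(z))$. Let $\gamma\downarrow0$ and use Step 1.

*Step 3: More volatile portfolios.* By Theorem 1, it suffices to show that $\liminf\theta_j\ge\int q$ whenever
$$\|q-z\|\le\rho(z),\qquad q\succeq_3q_0,\qquad\int q>0 .$$
By (A10), we may assume $z=m+\sigma q_0$ with $\sigma>1$. Lemma 3 then gives
$$\vartheta_2(0)\ge\int q,\qquad\rho(z)\ge\|(q_0-z)_+\|>0 .$$
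In particular, Assumption 2 holds along the subsequence.

We next show that $\phi^*>0$. Take $\lambda_T$ attaining (A1). The component of $v_{\lambda_T}$ orthogonal to $v_0$ stays away from zero, because $\rho(z)>0$. The midpoints of $\lambda_T$ and $\lambda_0$ therefore yield $z'=m/2+\sigma'q_0\in\mathcal Z$ with
$$\sigma'<(1+\sigma)/2,\qquad\rho(z')\ge\rho(z)/2 .$$

If $\sigma'<1$, then $z'+\rho(z')\succeq_2q_0+\frac12\int q$. If $\sigma'\ge1$, we use that $\|(x-dq_0)_+\|$ is strictly increasing in $d\ge0$. It gives
$$\|(q_0-z')_+\|<\tfrac12\|(q_0-z)_+\|\le\rho(z'),$$
so $\max(q_0+\eta,z')\in\mathcal A$ for small $\eta>0$. In both cases $\phi^*>0$. Theorem 1 now gives $\theta_2\to\vartheta_2(0)\ge\int q$, which proves (a).

For (b), fix $\eta\in(0,\phi^*)$ and consider any limit pair of the solutions for $\theta_2(\eta)$. If its true distribution has variance at least 1, the proof of Theorem 2 gives $\theta_1\ge\theta_2(\eta)-o(1)$ along the corresponding subsequence. Otherwise (A10) gives the same inequality. Letting $\eta\downarrow0$ completes the proof. □

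### Proof of Theorem 5

Center the returns and multiply them by $\sqrt N/\sigma$. The loadings are then all $v\in\mathbb R^N$ with $v'v_0=1$, where $v_0=N^{-1/2}\mathbf 1$. Temporarily impose $|v|\le R$, with $R$ large. Assumption 1 holds with $q_0=\Phi^{-1}$. Write $\sigma_s=(1+s^2)^{1/2}$, and let $Z$ be standard normal.

*Step 1: The limit set.* Let $h^\perp$ be the part of $h$ orthogonal to $v_0$, and take $v=v_0+sh^\perp/|h^\perp|$. Its largest coordinate tends to zero. By the central limit theorem and (A1),
$$\sigma_sq_0\in\mathcal Z,\qquad\rho(\sigma_sq_0)\ge s\sqrt\alpha\qquad\text{for }\sigma_s\le R.\tag{A11}$$
In particular, Assumption 2 holds.

Conversely, let $z\in\mathcal Z$ and take loadings $v$ attaining (A1). Obtain $\tilde v$ by setting to zero the coordinates that exceed $\delta$ in absolute value. There are at most $\ell$ of these, with $\delta$ and $\ell$ as in the proof of Lemma 1. Then $\tilde v'v_0\to1$ and $h'(v-\tilde v)=o(\sqrt T)$.

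Along a subsequence, $|\tilde v-v_0|\to s$ and $|\tilde v|\to\sigma_s$ for some $s$. By the Cauchy–Schwarz inequality and the central limit theorem,
$$\rho(z)\le s\sqrt\alpha,\qquad z=q[X+\sigma_sZ],\tag{A12}$$
where $X$ is centered and independent of $Z$. The dispersion theorem now gives Assumption 3.

Suppose $\|q-z\|\le\rho(z)$. Couple a variable $Y$ with quantile function $q$ to $X+\sigma_sZ$ comonotonically. Then $\mathbb E(Y\mid Z)$ has the same mean as $Y$, dominates it by SSD, and is within $s\sqrt\alpha$ of $\sigma_sZ$ in mean square. In computing $\vartheta_2(0)$ and $\vartheta_3(0)$, we may therefore restrict attention to the balls with center $\sigma_sq_0$ and radius $s\sqrt\alpha$.

*Step 2: Removing the bound.* If also $q\succeq_3q_0$, then $\|q_-\|\le1$. By (A12) and Jensen's inequality,
$$\sigma_s/\sqrt2\le\|z_-\|\le1+s\sqrt\alpha .$$
Since $\alpha<1/2$, this bounds $s$, and hence $\int|z|=2\int z_-$, independently of $R$.

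Centered linear combinations of the shocks satisfy $\int z^4\le C\|z\|^4$, with $C$ independent of $R$. Hölder's inequality therefore bounds $\|z\|$ independently of $R$.

For a large fixed $R$, it follows that eventually no portfolio with $|v|=R$ dominates $y_0$ by TSD. The dominating portfolios form a convex set containing $\lambda_0$, so all of them have $|v|<R$. The bound thus does not affect $\theta_1$, $\theta_2$, or $\theta_3$. It can only lower $\theta_4$.

*Step 3: The value.* Put $d=\sigma_s-1$, so that $s^2=d(d+2)$. The case $d=0$ has value zero. For $d>0$, Lemma 3 gives the same solution at orders two and three:
$$q^*=\max(q_0,\ \sigma_sq_0+d\kappa),\qquad\kappa\ge0 .$$
Define $I_j=\mathbb E(\kappa+Z)_+^j$ and $H=\mathbb E\max(Z,\kappa)^2=1-I_2+2\kappa I_1$. The radius condition is $d^2H=\alpha d(d+2)$, that is, $d=2\alpha/(H-\alpha)$. Therefore
$$\int q^*=dI_1=\frac{2\alpha I_1}{H-\alpha}.$$

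We have $I_1'=\Phi(\kappa)$ and $H'=2\kappa\Phi(\kappa)$. The derivative of the value in $\kappa$ thus has the sign of $1-\alpha-I_2$. The function $I_2=(1+\kappa^2)\Phi(\kappa)+\kappa\Phi'(\kappa)$ increases from $1/2$. So the maximum occurs at the positive root of $I_2=1-\alpha$. There $H-\alpha=2\kappa I_1$, and the value is $\alpha/\kappa$.

Take $R$ large enough to include this solution, and write $z=\sigma_sq_0$ and $r=s\sqrt\alpha$ for its center and radius. Since $\kappa>0$, we have $\|(q_0-z)_+\|<r$, so $\phi^*>0$. Theorems 1 and 2 give the asserted limit for $k=1,2,3$.

*Step 4: The fourth order.* Put $\tau_0=-\kappa$. Then $q^*=q_0$ where $q_0\le\tau_0$, and
$$q^*-z=d\big(\kappa+(\tau_0-q^*)_+\big).$$
The distribution $q^*$ has a positive density on $\mathbb R$.

Choose $e=1-\psi_1+\psi_2$, where $\psi_1$ and $\psi_2$ are smooth and compactly supported. Take $\psi_1\ge0$ with support in $(\tau_0-\epsilon,\tau_0)$, and $\psi_2$ with support in $(\tau_0,\infty)$. Scale them so that
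$$\int(\tau_0-q^*)_+\,e(q^*)=-1,\qquad\int e(q^*)=\frac1{2\kappa}.$$

Put $J(\tau)=\int(\tau-q^*)_+^2\,e(q^*)$. This is positive for $\tau\le\tau_0-\epsilon$. For $\tau_0-\epsilon\le\tau\le\tau_0$,
$$J(\tau)\ge\int(\tau_0-\epsilon-q^*)_+^2-\epsilon\Big(1+\int(\tau_0-q^*)_+\Big)>0$$
if $\epsilon$ is small. By continuity, $J>0$ up to some $\tau_1>\tau_0$.

Let $q_\gamma=q^*+\gamma e(q^*)$. For small $\gamma>0$, this belongs to $Q$ and has mean above $\alpha/\kappa$. Since $\int(q^*-z)e(q^*)=-d/2$, it also satisfies $\|q_\gamma-z\|<r$. We verify that $q_\gamma\succeq_4q_0$ for small $\gamma$, in three ranges of $\tau$.

- For $\tau\le\tau_0-\epsilon$, the function $q_\gamma$ is below $\tau$ only where it equals $q_0+\gamma$.
- On $[\tau_0-\epsilon,\tau_1]$, we have uniformly $\int(\tau-q_\gamma)_+^3=\int(\tau-q^*)_+^3-3\gamma J(\tau)+O(\gamma^2)$, and $q^*\ge q_0$.
- On $[\tau_1,\infty)$, the difference $\|(\tau-q_0)_+\|_{L^3}-\|(\tau-q^*)_+\|_{L^3}$ is continuous and positive, and tends to $\alpha/\kappa$. It is thus bounded away from zero, while $|q_\gamma-q^*|\le C\gamma$.

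Fix such a $\gamma$. For $A$ large and $\eta>0$ small, $p=\max(q_\gamma,-A)+\eta$ satisfies $\|p+\eta-z\|\le r$. So $p+\eta\in\mathcal A$ by (A11).

For $\tau\le-A$, we have $(\tau-p)_+=0$. For $\tau>-A$,
$$\|(\tau-p)_+\|_{L^3}\le\|(\tau-\eta-q_0)_+\|_{L^3}\le\|(\tau-q_0)_+\|_{L^3}-c'.$$
Here $c'>0$ does not depend on $\tau$, because $\tau\mapsto\|(\tau-q_0)_+\|_{L^3}$ is convex and strictly increasing.

Since $q[y_0]\to q_0$ in $L^3$, eventually $p\succeq_4q[y_0]$. By Jensen's inequality, $p^{(T)}\succeq_4y_0$ as well. Lemma A(b), applied with $x_T=p^{(T)}$ and $q=p+\eta$, gives
$$\liminf\theta_4\ge\int p>\alpha/\kappa .$$
The function $p$ does not depend on the subsequence, so the proof is complete. □
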